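# Lower Bounds for Gabriel Graphs and Gabriel Editing with Three-Point Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabriel editing reduces the training set of the nearest neighbor rule to those points that have a Gabriel neighbor in another class. In higher dimensions the Gabriel graph is usually found by a cubic brute-force search, or by a pruning heuristic, and both inspect three data points at a time. In this paper we ask how far such methods can be improved. An algorithm may test the sign of *any* polynomial in the real coordinates of three data points, and only tests are counted. We show that in every dimension $d\ge4$ the Gabriel graph of $n$ points requires $\lfloor n/3\rfloor^3$ tests in the worst case, so that brute force is optimal in this model up to a constant factor. The same holds for every lune-based $\beta$-skeleton with $1\le\beta<2$. Dimension four is the threshold, since in 3-space a randomized algorithm finds the Gabriel graph with $O(n^2\log n)$ expected tests. Finally, the edited set needs fewer tests than the graph: for $3\le d\le\sqrt n$ its deterministic complexity is $\Theta(dn^2)$.

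## 1. Introduction

In non-parametric classification we are given $n$ distinct points of $\mathbf R^d$ with class labels, and the nearest neighbor rule gives a new point the label of the closest one. To save storage, Bhattacharya, Poulsen and Toussaint [BPT] proposed to build a proximity graph on the data and to keep only the endpoints of edges that join different classes. Their experiments, on real data in 4-space, favored the Gabriel graph. Put

$$\Phi(p,q,r)=\langle p-r,\;q-r\rangle .$$

We say that $r$ *blocks* $pq$ if $\Phi(p,q,r)<0$, i.e., if $r$ lies inside the sphere with diameter $pq$. Checking this condition is a *sphere test*. The Gabriel graph consists of the pairs that no data point blocks.

In the plane this graph is obtained efficiently from the Voronoi diagram [MS80]. To avoid that diagram in higher dimensions, [BPT] give a brute-force method with $O(n^3)$ sphere tests and a heuristic that prunes the search. They suggest that the heuristic needs closer to $O(n^2)$ tests on average, i.e., $O(dn^2)$ time. That estimate is still quoted [ZE26], while recent implementations run the cubic search in parallel [ST26]. Subcubic algorithms exist for each fixed $d$, through half-space range searching [Ma92], but their primitives combine more than three points. Algorithms with restricted primitives have been studied in the plane [Li96], [MV11]. For $d\ge3$ the best lower bound known to us is $\Omega(n^2)$, the possible size of the graph [CEGHSS94].

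We define a *three-point algorithm*, for given $n$ and $d$, to be a finite decision tree. Each node selects three data points and branches on the sign of a real polynomial in their $3d$ coordinates. The degree and the coefficients are arbitrary and may change from node to node. Class labels and all other computation are free. A randomized algorithm is a probability distribution over finitely many such trees. The model contains both methods of [BPT]. It also permits sorting by coordinates or by distance from a data point, comparing angles with constants, and locating points in a finite grid.

The closest earlier work is that of Erickson and Seidel [ES95] and Erickson [Er99a] on degeneracy testing and convex hulls. They construct inputs in which many tests can be made to change their outcome one at a time, and we borrow this plan. Their bounds concern sidedness tests and certain other specified primitives. Erickson [Er99b] uses infinitesimals to handle all *linear* tests on few variables. Here we must handle all polynomials on three points, including triples that are nearly degenerate.

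In this paper we prove that three-point algorithms need $\Omega(n^3)$ tests to construct the Gabriel graph when $d\ge4$ (Section 2). The proof covers the $\beta$-skeletons of [KR85] with $1\le\beta<2$, which are among the sparser graphs that [BPT] suggest for future study. We then show that $O(n^2\log n)$ expected tests suffice for the Gabriel graph in 3-space (Section 3). Finally we show that, for $3\le d\le\sqrt n$, the edited set alone has deterministic complexity $\Theta(dn^2)$ (Section 4). The lower bounds use no complexity assumption. The upper bounds count tests, not running time.

## 2. The Cubic Lower Bound

### 2.1 Coordinates for Triangles

Let $d\ge3$. A *frame* $\varphi=(o,e,f)$ is a point of $\mathbf R^d$ together with two orthonormal vectors. It places the planar point $(\xi_1,\xi_2)$ at $o+\xi_1e+\xi_2f$. The frames form a connected analytic manifold on which the rigid motions act transitively.

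A *chart* is a list of three planar points whose coordinates are polynomials in a real variable $h$, with coefficients analytic in a *shape* $w\in\mathbf R^2$ or $\mathbf R^3$. Placing these points by a frame gives a triple in $\mathbf R^d$ with *coordinates* $(\varphi,w,h)$.

**Lemma 1:** Fix a chart and a polynomial $F$ in $3d$ variables. For almost every shape $w_0$, the following holds for almost every frame $\varphi_0$. In some neighborhood of $(\varphi_0,w_0,0)$, the sign of $F$ on the triple $(\varphi,w,h)$ depends only on the sign of $h$.

**Proof:** On the chart, $F=\sum_k F_k(\varphi,w)h^k$ with analytic $F_k$. If all $F_k$ vanish identically there is nothing to prove. Otherwise let $F_k$ be the first that does not. Its zero set has measure zero, and near any point outside that set $F=h^k(F_k+O(h))$ has the required property. Now apply Fubini's theorem. Q.E.D.

Suppose that $w_0$ depends on some parameters. We call it *free* if this dependence is smooth, with surjective differential, on an open set of full measure. Almost all parameter values then give a shape to which Lemma 1 applies, and almost every rigid motion carries the accompanying frame to one to which it applies. This can be arranged for finitely many tests at once.

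### 2.2 The Three-Cluster Configuration

Fix $1\le\beta<2$ and put $\lambda=(2-\beta)/\beta\in(0,1]$ and

$$\Psi(p,q,r)=\lambda|pr|^2+|qr|^2-|pq|^2 .$$

In the lune-based $\beta$-skeleton, $r$ blocks $pq$ when both $\Psi(p,q,r)$ and $\Psi(q,p,r)$ are negative. For $\beta=1$ we have $\Psi=2\Phi$ and obtain the Gabriel graph. If $|qr|>|pr|$ then $\Psi(q,p,r)\le\Psi(p,q,r)$, so the first condition alone decides.

Let $d\ge4$ and let $\Pi$ be the plane spanned by $e_1,e_2$. For $L>0$ and $0<\theta<\pi/3$ take, in $\Pi$,

$$P=(L,0),\quad Q=(-\lambda L,0),\quad R=L(\cos\theta,\sin\theta),\quad T=(-\sin\theta,\cos\theta).$$

Then $\Psi(P,Q,r)=(1+\lambda)(|r|^2-L^2)$ and $|QR|>|PR|$. The data form three clusters $A=\{p_i\}$, $B=\{q_j\}$ and $C=\{r_k\}$:

$$p_i=P+\varepsilon x_ie_3+\varepsilon^2a_i,\qquad q_j=Q+\varepsilon y_je_4+\varepsilon^2b_j,\qquad r_k=R+\varepsilon z_kT+\varepsilon^2c_k .$$

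Here $a_i,b_j\in\Pi$, and $c_k$ is a multiple of $R$. These vectors are uniquely determined by

$$\begin{aligned}
x_i^2+2\langle a_i,P-Q\rangle&=s_i, & x_i^2+2\langle a_i,P-R\rangle&=(s_i+\sigma_i)/\lambda,\\
y_j^2+2\langle b_j,Q-P\rangle&=t_j, & y_j^2+2\langle b_j,Q-R\rangle&=t_j+\tau_j,\\
z_k^2+2\langle c_k,R\rangle&=\rho_k/(1+\lambda).
\end{aligned}$$

We call $\sigma_i,\tau_j,\rho_k$ the *secrets*, and $L,\theta,x_i,y_j,z_k,s_i,t_j$ the *parameters*. The parameters are *admissible* if the $z_k$ are distinct and, for distinct indices,

$$|s_i-s_l|<\lambda(x_i-x_l)^2,\qquad |t_j-t_l|<\lambda(y_j-y_l)^2 .$$

This defines a non-empty open set. As $\varepsilon\to0$, expansion gives

$$\begin{aligned}
|p_iq_j|^2&=|PQ|^2+\varepsilon^2(s_i+t_j)+O(\varepsilon^3),\\
|p_ir_k|^2&=|Pr_k|^2+\varepsilon^2(s_i+\sigma_i)/\lambda+O(\varepsilon^3),\\
|q_jr_k|^2&=|Qr_k|^2+\varepsilon^2(t_j+\tau_j)+O(\varepsilon^3).
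\end{aligned}\tag{1}$$

Since $\Psi(P,Q,r_k)=\varepsilon^2\rho_k+O(\varepsilon^4)$, it follows that

$$\Psi(p_i,q_j,r_k)=\varepsilon^2(\sigma_i+\tau_j+\rho_k)+O(\varepsilon^3).\tag{2}$$

Moreover $\Psi(p_i,q_j,p_l)=\varepsilon^2\big(\lambda(x_i-x_l)^2+s_l-s_i\big)+O(\varepsilon^3)$ is positive for $l\ne i$ and small $\varepsilon$. Likewise $\Psi(q_j,p_i,q_l)>0$ for $l\ne j$. Hence only points of $C$ can block $p_iq_j$.

Let $\eta>0$. Denote by $\mathbf X$ the configuration in which every secret equals $3\eta$. Denote by $\mathbf X_{ijk}$ the one obtained by changing $\sigma_i,\tau_j,\rho_k$ to $-\eta$. In $\mathbf X_{ijk}$ the sum in (2) is $-3\eta$ for the triple $(i,j,k)$ and at least $\eta$ for every other triple. Thus, for small $\varepsilon$, the pair $p_iq_j$ is an edge in $\mathbf X$ but not in $\mathbf X_{ijk}$. Finally we apply one common rigid motion to all these configurations.

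### 2.3 The Adversary Argument

**Lemma 2:** Fix finitely many three-point tests. For almost every choice of admissible parameters and rigid motion, for all sufficiently small $\eta$, and then for all sufficiently small $\varepsilon$, the following holds. Each test has the same outcome on $\mathbf X$ and on $\mathbf X_{ijk}$, unless it is applied to $\{p_i,q_j,r_k\}$. Sufficiently small perturbations of these inputs change no outcome.

**Proof:** We assign a chart to each triple of data points and verify two properties.

(a) For fixed secrets near zero, the coordinates of the triple converge as $\varepsilon\to0$ to a limit $(\varphi_0,w_0,0)$, which is continuous in the secrets.

(b) When the secrets are zero, $w_0$ is a free function of the parameters.

There are four cases.

*Case 1: one point from each cluster.* Use the chart

$$p=(w_1,0),\quad q=(-\lambda w_1,0),\quad r=(w_1+h)(\cos w_2,\sin w_2).$$

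The frame tends to $(0,e_1,e_2)$ and the shape to $(L,\theta)$, which is free. The sign of $h$ is that of $\Psi(p,q,r)$.

*Case 2: two points $r,r'\in C$ and a point $v\in A\cup B$.* Use

$$r=(0,0),\quad v=(w_1,0),\quad r'=(w_2h,h),\qquad h>0 .$$

The point $v$ tends to $V=(\mu L,0)$, where $\mu$ is $1$ or $-\lambda$. The direction of $r'-r$ tends to $\pm T$, which is not parallel to $V-R$. Hence the frame converges, and the shape tends to

$$\Big(|RV|,\ \pm\frac{\mu\sin\theta}{1-\mu\cos\theta}\Big).$$

The first entry is proportional to $L$. The second is a non-constant analytic function of $\theta$ alone. The shape is therefore free.

*Case 3: two points $p_i,p_l\in A$ and a point $v$ of another cluster.* (Two points of $B$ are treated in the same way.) Use

$$p_i=(0,0),\quad v=(w_1,0),\quad p_l=(w_2h^2,h),\qquad h>0 .$$

Let $v\to V$. We have $2w_1w_2h^2=|p_ip_l|^2+|p_iv|^2-|p_lv|^2$. By (1), this quantity divided by $\varepsilon^2$ has a limit that is affine in the secrets. Consequently $h/\varepsilon\to|x_i-x_l|$, the second frame vector tends to $\pm e_3$, and (a) holds. With zero secrets the limit shape is

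$$\Big(|PV|,\ \frac1{2|PV|}\Big(1+\kappa\,\frac{s_i-s_l}{(x_i-x_l)^2}\Big)\Big),\qquad \kappa\in\{1,1/\lambda\}.$$

Varying $L$ and $s_l$ shows that it is free.

*Case 4: three points of one cluster.* They have the form $V+\varepsilon xU+\varepsilon^2a$, with $U$ a unit vector and $a\perp U$, for three pairs $(x,a)$, $(x',a')$, $(x'',a'')$. Put

$$m=\frac{x''-x}{x'-x},\qquad \Delta=a''-a-m(a'-a).$$

If the secrets and all $s_i,t_j$ vanish, then $a$ is $x^2$ times a fixed non-zero vector, and $\Delta$ is $(x''-x)(x''-x')$ times that vector. Since $\Delta$ is affine in the $s_i,t_j$, it is non-zero for almost all parameters when the secrets vanish. It remains so for small secrets. Use the chart

$$(0,0),\quad(h,0),\quad(w_1h,w_2h^2),\qquad h,w_2>0 .$$

The vector from the first point to the third equals $m$ times the vector from the first to the second, plus $\varepsilon^2\Delta$. As $\Delta\perp U$, the frame tends to $(V,\pm U,\Delta/|\Delta|)$ and the shape to $\big(m,\ |\Delta|/(x'-x)^2\big)$. Now $\Delta$ is proportional to $1/L$, whereas $m$ does not depend on $L$. Varying $L$ and $x''$ shows that the shape is free.

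By (b), for almost all parameters and motions, Lemma 1 supplies for every test an open neighborhood of the zero-secret limit. Only finitely many configurations are involved. By (a), choosing $\eta$ small and then $\varepsilon$ small puts the coordinates of the tested triples in these neighborhoods, in all configurations.

Each outcome is then determined by the sign of $h$. In Cases 2–4 this sign is positive. In Case 1, by (2), it is positive except for $(p_i,q_j,r_k)$ in $\mathbf X_{ijk}$, where it is negative. The last assertion holds because the triples are not collinear, so their coordinates vary continuously under perturbation. Q.E.D.

**Theorem 1:** Let $d\ge4$ and $1\le\beta<2$. Every three-point algorithm that constructs the $\beta$-skeleton of $n$ points in $\mathbf R^d$ makes at least $\lfloor n/3\rfloor^3$ tests on some input. A randomized algorithm that is correct with probability at least $2/3$ on every input makes, on some input, at least one third as many tests in expectation.

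**Proof:** Take clusters of at least $\lfloor n/3\rfloor$ points each, and apply Lemma 2 to all tests occurring in the algorithm. A run on $\mathbf X$ that never tests $\{p_i,q_j,r_k\}$ is also the run on $\mathbf X_{ijk}$, although the two graphs differ. A deterministic algorithm must therefore test every such triple on $\mathbf X$.

A randomized algorithm reports $p_iq_j$ with probability at least $2/3$ on $\mathbf X$ and at most $1/3$ on $\mathbf X_{ijk}$. Hence on $\mathbf X$ it tests each such triple with probability at least $1/3$. Q.E.D.

By the last assertion of Lemma 2, the theorem remains true for inputs in general position. The construction has two further consequences.

**Corollary 1:** For $d\ge3$, a three-point algorithm needs $\Omega(n^2)$ tests to find either the Gabriel graph or the Gabriel edited set of two classes, even if it is randomized as above.

**Proof:** Let $A=\{p_1\}$ and fix $x_1=0$, so that the direction $e_3$ is not needed. Divide the other points evenly between $B$ and $C$. The proof of Lemma 2 is unchanged. Put $p_1$ in class 1 and all other points in class 2. Then $p_1q_j$ is an edge, and $q_j$ is kept, in $\mathbf X$ but not in $\mathbf X_{1jk}$. Now argue as in Theorem 1. Q.E.D.

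**Corollary 2:** Let $d\ge4$. For every large $n$ and every always-correct three-point algorithm for the Gabriel graph, there is a density on $\mathbf R^d$ such that $n$ independent points drawn from it cost $\Omega(n^3)$ expected tests. The density depends on $n$ and on the algorithm.

**Proof:** Let each point independently choose its cluster uniformly, its parameter $x$, $y$ or $z$ uniformly in $[0,1]$, and its parameter $s$ or $t$ uniformly in $[0,n^{-6}]$. With probability tending to one, each cluster has at least $n/4$ points and the values chosen in $[0,1]$ differ pairwise by more than $n^{-3}$. The parameters are then admissible.

By Fubini's theorem we may fix $L$, $\theta$ and the motion so that Lemma 2 applies almost surely on this event. By Fatou's lemma we may then fix $\eta$, next $\varepsilon$, and last the radius of a small ball in which each point is perturbed uniformly, so that at least $(n/4)^3$ tests are made with probability at least $1/2$. Q.E.D.

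Thus the expected cost suggested in [BPT] cannot hold uniformly over distributions, for their heuristic or for any other three-point method.

## 3. Construction of the Gabriel Graph in 3-Space

In Section 2 the clusters $A$ and $B$ spread in two orthogonal directions, both normal to the triangle $PQR$. In 3-space a triangle has only one normal direction. We now turn this obstruction into an algorithm.

### 3.1 Forks and Braced Edges

Fix a sufficiently small absolute constant $\delta$. In the manner of Yao [Ya82], choose finitely many planes through the origin whose sign vectors divide the non-zero vectors into convex *cones* of angular diameter at most $\delta$. The negative of a cone is again a cone.

A *fork* consists of four edges $pq,\ p'q,\ p''q,\ pq'$ with the following properties:

(1) $p'-p$ and $p''-p$ lie in one cone,

(2) every vector of that cone makes an angle less than $60^\circ$ with every vector of the cone of $q'-q$,

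(3) $|pp''|\ge4|pp'|$.

**Lemma 3:** Some edge of a fork is blocked by a vertex of the fork.

**Proof:** (*by contradiction*) Adding $\Phi(p',q,p)\ge0$ and $\Phi(p,q',p')\ge0$ gives $\langle p'-p,q'-q\rangle\le|pp'|^2$. Symmetrically, this inner product is at most $|qq'|^2$. By property (2) it exceeds $|pp'||qq'|/2$. Hence $|qq'|/2<|pp'|<2|qq'|$. The same holds for $p''$, contrary to property (3). Q.E.D.

Now fix a data point $r$. For an edge $pq$ not incident to $r$, the cones of $p-r$ and $q-r$ may already determine whether $r$ blocks $pq$. If they do not, we call the edge *critical*. The two cones then contain orthogonal vectors, so the angle $prq$ is within $2\delta$ of $90^\circ$.

A set $S$ of edges *braces* a critical edge $pq$ *at $q$* if it contains edges $p^-q,\ p^+q,\ p^{++}q$ such that:

(i) $p-p^-$, $p^+-p$ and $p^{++}-p$ lie in one cone,

(ii) $|pp^{++}|\ge4|pp^+|$,

(iii) $p^--r$, $p-r$ and $p^+-r$ lie in one cone.

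It *braces* $pq$ if it does so at both ends. Finally, $r$ is a *deepest blocker* of $pq$ if it blocks $pq$ and minimizes $\Phi(p,q,\cdot)$ over the data.

**Lemma 4:** Let a critical edge $pq$ and a set $S$ bracing it lie in a graph without forks. If $r$ blocks no edge of $S$, then $r$ is not a deepest blocker of $pq$.

**Proof:** (*by contradiction*) If $r$ is a deepest blocker, then for $p'\in\{p^-,p^+\}$

$$\begin{aligned}
\langle p-p',r-q\rangle&=\Phi(p',q,r)-\Phi(p,q,r)>0,\\
\langle p-p',r-p'\rangle&=\Phi(p',q,r)+\Phi(p,q,p')-\Phi(p,q,r)\ge0 .
\end{aligned}$$

By (i), the two vectors $p-p'$ are opposite to within an angle $\delta$. By (iii), both vectors $r-p'$ are within $\delta$ of $r-p$. Therefore $p^+-p$ is perpendicular, to within $2\delta$, to both $r-q$ and $r-p$. These two vectors are themselves perpendicular to within $2\delta$. Hence $p^+-p$ is within $O(\delta)$ of the line normal to the triangle $pqr$.

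The same argument applies to the points $q^\pm$ at the other end. So for one $q'\in\{q^-,q^+\}$, the angle between $q'-q$ and $p^+-p$ is $O(\delta)$. For small $\delta$ the edges $pq,\ p^+q,\ p^{++}q,\ pq'$ form a fork. Q.E.D.

**Lemma 5:** There is an integer constant $K$ such that every set $S$ of critical edges braces all but at most $Kn$ of its members.

**Proof:** Suppose that more than $K$ edges $pq\in S$ with a common end $q$ are not braced at $q$. If $K$ is large enough, the pigeonhole principle and Ramsey's theorem give twelve of their other ends $p_1,\dots,p_{12}$ such that all $p_i-r$ lie in one cone and all $p_j-p_i$, $i<j$, lie in one cone.

Choose $i\in\{2,\dots,10\}$ to minimize $|p_ip_{i+1}|$. Reversing the sequence if necessary, assume $i\le6$. Then

$$|p_ip_{i+5}|\ge5\cos\delta\,|p_ip_{i+1}|\ge4|p_ip_{i+1}| .$$

So the edges from $q$ to $p_{i-1},p_{i+1},p_{i+5}$ brace $p_iq$ at $q$, a contradiction. Summing over $q$ gives the result. Q.E.D.

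### 3.2 The Sampling Algorithm

The idea of testing a random sample and inferring half of the remaining outcomes is taken from Kane, Lovett and Moran [KLM19].

<u>Algorithm 3-Space</u>

**Begin**

*Step 1:* Find the cone of $q-p$ for all pairs. For each $p$, sort the numbers $|px|$ and $4|px|$ over all data points $x$. Forks, critical edges and bracing can now be recognized without further tests.

*Step 2:* Let $H$ be the complete graph. While $H$ contains a fork, test its edges against its vertices and delete the blocked edges.

*Step 3:* For each data point $r$, delete the edges that the cones show to be blocked by $r$, and let $U$ be the set of critical edges of $H$. Repeat the following round until $U$ is empty.

i) Remove random edges from $U$ one at a time, testing each against $r$ and deleting it from $H$ if it is blocked. Stop when $2Kn$ unblocked edges have been drawn or $U$ is empty.

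ii) Remove from $U$ every edge braced by the set $S$ of unblocked edges just drawn.

*Step 4:* Output $H$.

**End**

**Theorem 2:** For any $n$ points in $\mathbf R^3$ this algorithm always outputs the Gabriel graph, and it makes $O(n^2\log n)$ three-point tests in expectation.

**Proof:** Only blocked edges are deleted. Conversely, let $r$ be a deepest blocker of $pq$, and suppose that $pq$ is still in $H$ when $r$ is processed. If $pq$ is not critical, it is deleted at once. If it is critical, Lemma 4 shows that it cannot leave $U$ in part ii), so it is drawn and deleted.

Step 1 uses $O(n^2\log n)$ tests. By Lemma 3, Step 2 uses $O(1)$ tests per deleted edge. In Step 3 at most $\binom n2$ tests in all find a blocked edge.

To count the remaining tests, fix $r$ and let $U_0$ be the set of edges of $U$ not blocked by $r$ at the start of a round. If $|U_0|<2Kn$ the round is the last. Otherwise $S$ is a uniformly random subset of $U_0$ of size $2Kn$. A random further edge $e$ of $U_0$, if there is one, is a uniformly random member of $S\cup\{e\}$. By Lemma 5 it fails to be braced with probability at most $Kn/(2Kn+1)<1/2$.

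Thus each round at least halves the expected size of $U_0$, and the expected number of rounds is $O(\log n)$. Each round tests $O(n)$ unblocked edges, and there are $n$ choices of $r$. Q.E.D.

By Corollary 1 this bound is optimal up to the logarithmic factor.

## 4. Gabriel Editing Without the Gabriel Graph

### 4.1 A Greedy Method

The editing algorithm of [BPT] begins by constructing the whole graph, although a single edge is enough to justify keeping a point. The following method confirms at most $n$ edges. It applies the greedy halving technique of query learning (see [He95]).

A *pattern* is the list of outcomes of all sphere tests on some set of $n$ points in $\mathbf R^d$. It is known that $s$ quadratic polynomials in $k\le s$ variables have at most $(O(s/k))^k$ sign vectors [PR93]. Here $s\le n^3$ and $k=dn$, so the number $W$ of patterns satisfies $\log W=O(dn\log n)$. (This is trivial if $s<k$.) A pattern is *alive* if it agrees with all tests made so far.

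<u>Algorithm Greedy Editing</u>

**Begin**

*Step 1:* Visit each pair $p,q$ from different classes, skipping it if both points are already marked.

*Step 2:* For the visited pair, repeatedly test an untried point that blocks $pq$ in the largest number of patterns now alive. Stop at the first blocker. If there is none, mark $p$ and $q$.

*Step 3:* Output the marked points.

**End**

**Theorem 3:** In every dimension $d$, this algorithm finds the Gabriel edited set with $O(dn^2)$ sphere tests.

**Proof:** A point is marked exactly when it has a Gabriel neighbor in another class. Each search that finds no blocker marks a new point, so such searches cost at most $n^2$ tests in all.

Consider a search that finds a blocker at its $k$th test. Let $W_j$ be the set of patterns, alive just before the $j$th test, in which the $j$th point tried blocks $pq$. These sets are disjoint, and the greedy choice gives $|W_1|\ge\dots\ge|W_k|$. Only $W_k$ survives, so the number of patterns alive drops by a factor of at least $k$.

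The true pattern is always alive. Hence $\sum\log k\le\log W$, where the sum is over all such searches. Since $k\le n$, we have $k=O(1+n\log k/\log n)$. The total cost is $O(n^2+n\log W/\log n)=O(dn^2)$. Q.E.D.

### 4.2 A Matching Lower Bound

The factor $d$ in Theorem 3 multiplies the number of tests; it is not the cost of evaluating one. We now show that it is necessary. We start from a higher-dimensional form of Purdy's configuration with many right angles [Pu88], and use the spare dimensions to hide a separate blocker for each of many pairs.

**Theorem 4:** For $d\ge3$, every deterministic three-point algorithm for the Gabriel edited set of two classes makes $\Omega(\min\{d,\sqrt n\}\,n^2)$ tests on some input.

**Proof:** By Corollary 1 we may assume that $d\ge23$ and that $n$ is large. Put

$$D=\big\lfloor\min\{(d-7)/16,\ \sqrt n/4\}\big\rfloor,\qquad N=D\lfloor n/(3D)\rfloor ,$$

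so that $4D^2\le N$. Divide $\{1,\dots,N\}$ into groups of size $D$, and let $b_i$ be the number of the group containing $i$. The $ND$ pairs $(i,j)$ with $b_i=b_j$ are *candidates*. An *assignment* maps some of the candidates to $\{1,\dots,N\}$ so that each $k$ receives at most $4D$ candidates, no two from the same group.

*The inputs.* Let $E=\mathbf R^{8D+1}$. In $\mathbf R^2\times E\times E\times\mathbf R^3\subseteq\mathbf R^d$ take, for $i,j\le N$ and $k\le n-2N$,

$$\begin{aligned}
p_i&=(-L,0;\ x_i;\ 0;\ \sqrt\eta\,\alpha_i),\\
q_j&=(L,0;\ 0;\ y_j;\ \sqrt\eta\,\alpha'_j),\\
r_k&=(L_k\cos\theta_k,L_k\sin\theta_k;\ u_k;\ v_k;\ 0),
\end{aligned}$$

where $L>0$, $0<\theta_k<\pi$, $\alpha_i=(b_i^2,b_i,1)$ and $\alpha'_j=-M(1,-2b_j,b_j^2)$. Then

$$\Phi(p_i,q_j,r_k)=L_k^2-L^2+|u_k|^2+|v_k|^2-\langle x_i,u_k\rangle-\langle y_j,v_k\rangle-\eta M(b_i-b_j)^2 .$$

Given affine functions $f_k,g_k$ on $E$, set $u_k=-\eta\nabla f_k$ and $v_k=-\eta\nabla g_k$. For small $\eta$ we can choose $L_k=L+O(\eta)$ so that

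$$\Phi(p_i,q_j,r_k)=\eta\big(f_k(x_i)+g_k(y_j)-M(b_i-b_j)^2\big).\tag{3}$$

To begin with, let $x_i=y_i$ be a unit vector whose first $8D$ coordinates are $\gamma i,\gamma i^2,\dots,\gamma i^{8D}$, for a small $\gamma>0$. For any index set $I$ with $|I|\le4D$, the polynomial $-1+3\prod_{l\in I}(i-l)^2$ is an affine function of $x_i$. It equals $-1$ for $i\in I$ and is at least $2$ otherwise.

Given an assignment, let $f_k$ be this function for the set of first indices of the candidates assigned to $k$. Let $g_k$ be the one for their second indices. Take $M$ larger than every possible value of $f_k(x_i)+g_k(y_j)$. Then (3) is never zero, and:

- if $(i,j)$ is not a candidate, every $r_k$ blocks $p_iq_j$;
- if $(i,j)$ is a candidate, $r_k$ blocks $p_iq_j$ exactly when $(i,j)$ is assigned to $k$.

Also, for $l\ne i$, $\Phi(p_i,q_j,p_l)\to|x_l|^2-\langle x_i,x_l\rangle>0$ as $\eta\to0$, and similarly for $q_l$ with $l\ne j$. Put the $p_i$ in class 1 and all other points in class 2. For small $\eta$, the point $q_j$ is kept exactly when some candidate $(i,j)$ is unassigned. All these signs persist, with the same affine functions, when the $x_i,y_j$ vary in small open balls.

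*The tests.* Regard $L,\theta_k,x_i,y_j$ as parameters. As $\eta\to0$, the inputs for all assignments tend to the same configuration. For $(p_i,q_j,r_k)$ use the chart of Case 1 of Lemma 2, with $\lambda=1$. The limit has $h=0$. Its shape is free, because $L$ changes $|p_iq_j|$, while $\theta_k$ changes $|p_ir_k|$ and not $|p_iq_j|$.

For all other triples use the chart $(0,0),(w_1,0),(w_2,w_3)$, which does not involve $h$. The limit shape is free if the three squared side lengths have independent differentials almost everywhere. Up to the symmetry between the $p$'s and the $q$'s there are four possibilities.

- Three $p$'s vary freely in $E$.
- Three $r$'s vary freely on a circle of variable radius.
- For $p_i,p_l$ and a point $q$ or $r$, the squared sides are $|x_i-x_l|^2$, $|x_i|^2+c$ and $|x_l|^2+c$, where $c$ does not involve $x_i,x_l$. Their differentials are independent when $x_i,x_l$ are linearly independent.
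- For $r_k,r_l,p_i$, the Jacobian with respect to $(\theta_k,\theta_l,|x_i|^2)$ is $\pm4L^4\sin(\theta_k-\theta_l)(\sin\theta_k-\sin\theta_l)$, which is non-zero almost everywhere.

By Lemma 1 we can therefore fix the parameters, a rigid motion and a small $\eta$ with the following property. The outcome of any test of the algorithm on $\{p_i,q_j,r_k\}$, with $(i,j)$ a candidate, depends only on whether $(i,j)$ is assigned to $k$. All other outcomes are the same for every assignment.

*The adversary.* Start with the empty assignment, and answer each test according to the current one. Once a candidate has been tested with $\lfloor N/2\rfloor$ different $k$, assign it to some $k\le N$ with which it has not been tested. A legal choice exists: at most $N/2$ values have been tested, fewer than $N/4$ already hold $4D$ candidates, and fewer than $D^2\le N/4$ hold a candidate of the same group. No earlier answer is contradicted.

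Suppose the algorithm stops while some candidate is unassigned. The same rule extends the current assignment to all candidates, consistently with every answer given. Some $q_j$ is kept under the current assignment and none under the extension, so the output is wrong for one of them. Hence the algorithm makes at least $ND\lfloor N/2\rfloor$ tests. Q.E.D.

Theorems 3 and 4 together give the following.

**Corollary 3:** For $3\le d\le\sqrt n$, the deterministic three-point complexity of Gabriel editing is $\Theta(dn^2)$, and sphere tests alone attain it.

## 5. Concluding Remarks

We have shown that, from dimension four on, no three-point algorithm improves on the worst-case number of tests of the brute-force construction by more than a constant factor. Theorem 2 shows that the hypothesis on the dimension is necessary. So is the hypothesis $\beta<2$. The 2-skeleton is the relative neighborhood graph, which is determined once the distances from each point have been sorted, i.e., after $O(n^2\log n)$ three-point tests.

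The restriction to three points is also necessary, by Fredman's trick [Fr76]. Divide the data into groups of size $g$. For each pair $r,r'$ in a group, sort the numbers $\pm(|xr|^2-|xr'|^2)$ over all data points $x$, using four-point tests. This reveals, for every pair $pq$, which member of each group minimizes $|pr|^2+|qr|^2$, and only that member needs a sphere test. With $g\approx\sqrt{n/\log n}$ the total is $O(n^{5/2}\sqrt{\log n})$ tests in any dimension. In 4-space the Voronoi diagram, and from it the Gabriel graph of data in general position, can even be computed in $O(n^2)$ time [Ch93]. In the dimension of the real data in [BPT], replacing that diagram by three-point tests therefore costs a factor of order $n$ in the worst case.

The precision of our hard inputs depends on the algorithm, so the lower bounds do not cover inputs of bounded word length. Nor do they determine the average cost of the heuristic of [BPT] on a fixed distribution, such as the uniform one. The method of Section 4.1 keeps track of exponentially many patterns, and it would be of interest to attain its bound with efficient bookkeeping. The complexity of editing for $d$ much larger than $\sqrt n$ also remains open.
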